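\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{{\bf X}^n}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1:}\\}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textbf{On Optimal Rates and Posterior Contraction of Tail Index for Kernel Mixture Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual benchmark for estimating a tail index $\alpha$ is the Hall--Welsh rate $n^{-\beta/(2\beta+1)}$, where $\beta$ is the second order parameter. We show that nonparametric mixtures of Pareto kernels obey a different law. The optimal rate is $n^{-\omega/2+o(1)}$, where $\omega$ is the probability that a planar Brownian motion started at $\alpha$ reaches the line $\re z=\alpha/2$ before it meets the rest of the support of the mixing measure. Over all mixtures with a given $\beta$, the minimax rate is exactly $n^{-\gamma}$ with $\gamma=\pi^{-1}\arccos\{1/(1+2\beta)\}>\beta/(2\beta+1)$. No estimator based on the $n^\kappa$ largest observations, $\kappa<1$, attains it. A Dirichlet process mixture posterior attains all these exponents without knowledge of the support, and it yields confidence intervals that are both honest and adaptive. We extend the contraction results to distributions with an arbitrary bulk and to other heavy tailed kernels.
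\end{abstract}

\section{Introduction}
Insurance claims, financial losses, rainfall totals and network loads often have tails that decay like a power, and the exponent governs every extrapolation beyond the observed range. This exponent is usually estimated from a small fraction of the largest observations. Kernel mixture models offer an alternative in which one likelihood is used for the whole sample (Tressou, 2008). It has remained unclear how accurately such models learn the exponent, and whether the additional observations contribute anything.

We consider distributions whose survival function $\overline F=1-F$ satisfies
\begin{equation}\label{second}
\overline F(x)=Cx^{-\alpha}+O\big(x^{-\alpha(1+\beta)}\big),\qquad x\to+\infty,
\end{equation}
where $\alpha=\alpha_+(F)$ is the right tail index and $\beta>0$. Our main object is the Pareto mixture
\begin{equation}\label{mix}
\overline F_G(x)=\int x^{-\lambda}\,\ud G(\lambda),\qquad x\ge1,
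\end{equation}
with an unknown mixing distribution $G$. Li, Lin and Dunson (2019) showed that many popular Bayesian mixtures cannot learn $\alpha$ at all. They also proved that Model \eqref{mix}, with a separate leading component, has a consistent posterior for $\alpha$ at mixtures satisfying \eqref{second}. They asked for its convergence rate, and for a comparison with the adaptive minimax estimators of the frequentist literature.

We address two questions: (i) what is the best possible rate for the tail index of a mixture, and which observations are needed to reach it; and (ii) does the posterior reach this rate automatically. The answer to (i) is a Brownian escape probability determined by the support of $G$. The resulting rate is always polynomially faster than the frequentist benchmark, and in general it cannot be reached from the top $n^\kappa$ order statistics for any $\kappa<1$. The answer to (ii) is yes, up to a factor $n^{o(1)}$, simultaneously for all supports.

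On the frequentist side, the minimax rate under conditions of the type \eqref{second} is $n^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984; Drees, 1998). It is attained by the estimator of Hill (1975), and adaptation to $\beta$ costs an iterated logarithm (Carpentier and Kim, 2015; Boucheron and Thomas, 2015). Honest confidence intervals can adapt to $\beta$ only after part of the model is removed (Carpentier and Kim, 2014). Faster rates are available when the remainder in \eqref{second} begins with finitely many exact powers, which can be estimated or projected out (Feuerverger and Hall, 1999; Zhou, 2026). The remainder in \eqref{mix} may be a continuous superposition of powers and need not have such an expansion.

On the Bayesian side, Palacios Ram\'irez et al.\ (2022) describe the tails of draws from several mixture priors. The closest result on rates that we know is that of Tokdar et al.\ (2024). They obtain polynomial contraction of Hall--Welsh type for a transformed logistic Gaussian process prior under smoothness assumptions. Like Li et al.\ (2019), they use tests based on exceedances of high thresholds. Theorem \ref{lower} shows that different tests are needed for the rates obtained here.

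Several of our tools come from other areas. The role of harmonic measure in analytic continuation goes back to the two-constants theorem (see Ransford, 1995). Brown and Grabovsky (2024) found an arcsine exponent for the deterministic extrapolation of completely monotone functions from an interval. Lower bounds by convex duality follow Donoho and Liu (1991) and Polyanskiy and Wu (2019), the latter also in combination with complex analysis. The gain from $\beta$ to $\sqrt\beta$ for small gaps parallels the advantage of the Lanczos method over power iteration, which Wagman (2024) exploits for sums of exponentials. Locating a positive measure through nonnegative test functions is standard in super-resolution (de Castro and Gamboa, 2012).

Section \ref{prelim} introduces the classes of mixtures and the escape probability. Section \ref{minimax} gives the lower bounds and the exact minimax rate. Section \ref{post} treats posterior contraction and credible intervals, and then two extensions of the model. Section \ref{disc} contains a discussion. All proofs are in Appendix A.

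\section{Preliminaries for Tail Index in Pareto Mixtures}\label{prelim}
\subsection{Spectrum of a Mixture}
We observe an i.i.d.\ sample $\bX=\{X_1,\ldots,X_n\}$ from $F_0$, with density $f_0$ and tail index $\alpha_0$. As shown by Li et al.\ (2019), a mixture \eqref{mix} satisfies \eqref{second} if and only if
\begin{equation}\label{form}
G=w\delta_\alpha+M,\qquad w>0,
\end{equation}
where $M$ is a nonnegative measure on $[\alpha(1+\beta),+\infty)$. These distributions form their class $\mathcal{CM}_e\cap\mathcal P_2$. We write $\cM$ for its members with a bounded density, that is, with $\int\lambda\,\ud G(\lambda)<+\infty$.

\begin{definition}
The spectrum of $F_G\in\cM$ is $S(F_G)=\alpha^{-1}\operatorname{supp}(M)$, and $\beta(F_G)=\inf S(F_G)-1\in(0,+\infty]$. For $K>1$, the class $\cM_K$ consists of all $F_G\in\cM$ with
\[
\alpha\ge 1/K,\qquad w\ge 1/K,\qquad \operatorname{supp}(M)\subseteq[\alpha+1/K,+\infty),\qquad \int\lambda\,\ud G(\lambda)\le K .
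\]
We put $\cM_K(S)=\{F\in\cM_K:S(F)\subseteq S\}$.
\end{definition}
Every member of $\cM$ lies in some $\cM_K$. The constant $K$ serves only to express uniformity, and none of our procedures uses it. Throughout, $S$ denotes a closed subset of $\mathbb R$ contained in $(1,+\infty)$, possibly empty or unbounded.

\subsection{Escape Probability}
\begin{definition}
Start a Brownian motion in the complex plane at $1$, and let $Z$ be the first point of $S\cup\{\re z=1/2\}$ that it visits. The escape probability of $S$ is $\omega(S)=\mathbb P(Z\notin S)$.
\end{definition}
The line enters for the following reason. The mean of a statistic under the Pareto kernel with index $\lambda$ is a Mellin transform. If the statistic has finite variance under $F_0$, this transform is analytic for $\re\lambda>\alpha_0/2$, and the variance controls its size on the boundary line. Its size on $\alpha_0S$ is the bias, and its behavior at $\alpha_0$ is the signal. Harmonic measure determines how these three quantities can be traded against each other.

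\begin{prop}\label{escape}
(i) For $\beta\in(0,+\infty)$ we have $\omega([1+\beta,+\infty))=2\gamma(\beta)$, where
\[
\gamma(\beta)=\frac1\pi\arccos\frac1{1+2\beta}>\frac{\beta}{2\beta+1}.
\]
(ii) If $S$ has zero logarithmic capacity, in particular if $S$ is countable, then $\omega(S)=1$.\\
(iii) Let $S^\rho=\{s\in\mathbb R:\operatorname{dist}(s,S)\le\rho\}\cup[1/\rho,+\infty)$. Then $\omega(S^\rho)\uparrow\omega(S)$ as $\rho\downarrow0$.
\end{prop}
We set $\gamma(+\infty)=1/2$. By monotonicity, $\omega(S(F))\ge2\gamma(\beta(F))>0$ for all $F\in\cM$. The classical rate fits the same picture. Condition \eqref{second} allows singularities of the Mellin transform anywhere in the half-plane $\re z\ge1+\beta$, in units of $\alpha$. The probability of escaping that half-plane is the gambler's ruin probability $2\beta/(2\beta+1)$.

\section{Minimax Rates for Tail Index}\label{minimax}
Our lower bound is local and holds around every $F_0\in\cM$. Write the mixing measure of $F_0$ as $w_0\delta_{\alpha_0}+M_0$, and let $\Lambda=\operatorname{supp}(M_0)$. For $0<\zeta\le\alpha_0w_0/2$, let $\mathcal N_\zeta(F_0)$ consist of the mixtures with mixing measure
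\begin{equation}\label{nbhd}
\{w_0-m(\Lambda)\}\delta_\alpha+M_0+m,\qquad \alpha_0-\zeta\le\alpha\le\alpha_0,
\end{equation}
where $m$ is a nonnegative measure on $\Lambda$ with $\int\lambda\,\ud m(\lambda)\le\zeta$. All these mixtures share the set $\Lambda$, so the bound applies even to estimators that know it.

\begin{theorem}\label{lower}
Let $F_0\in\cM$ have spectrum $S$, and let $0<\zeta\le\alpha_0w_0/2$.\\
(i) There is $c>0$ such that, for all large $n$ and every estimator $\hat\alpha$,
\[
\sup_{F\in\mathcal N_\zeta(F_0)}P_F\big(|\hat\alpha-\alpha_+(F)|\ge c\,n^{-\omega(S)/2}\big)\ge\frac13 .
\]
(ii) Suppose that $S$ contains a half-line, and let $\kappa\in(0,1)$. For estimators that depend only on the $\lceil n^\kappa\rceil$ largest observations, the same bound holds with $\omega(S)$ replaced by $\omega(S)-\ell(\kappa)$, where
\[
\ell(\kappa)=\mathbb E\{(1-\kappa)(2\re Z-1)-1\}_+>0 .
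\]
\end{theorem}

When only $\beta$ is specified, the bound in (i) is attained without any logarithmic loss.

\begin{theorem}\label{exact}
Let $\beta\in(0,+\infty)$ and let $K$ be sufficiently large. The minimax rate for the tail index over $\mathcal G=\cM_K([1+\beta,+\infty))$ is $n^{-\gamma(\beta)}$. That is, for some $c>0$,
\[
\liminf_{n\to\infty}\inf_{\hat\alpha}\sup_{F\in\mathcal G}P_F\big(|\hat\alpha-\alpha_+(F)|\ge cn^{-\gamma(\beta)}\big)\ge\frac13,
\]
and there is an estimator with $\hat\alpha-\alpha_+(F)=O_P(n^{-\gamma(\beta)})$ uniformly over $F\in\mathcal G$.
\end{theorem}

For $\beta=1/2$ the rate is $n^{-1/3}$, against the Hall--Welsh rate $n^{-1/4}$. For $\beta=0.1$ the two exponents are $0.186$ and $0.083$. As $\beta\to0$ they behave like $2\sqrt\beta/\pi$ and $\beta$, so their ratio is unbounded in the cases where tail estimation is hardest. By Theorem \ref{lower}(ii), every method that keeps at most $n^\kappa$ top order statistics loses a power of $n$ on $\mathcal G$. This includes Hill's estimator, its bias corrected versions, and peaks-over-threshold likelihoods.

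\begin{remark}
The estimator in Theorem \ref{exact} corrects a pilot value by a ratio of two explicit sample means. Its analysis does not use the sign of $M$. The theorem therefore also holds for signed mixtures with $\int\lambda\,\ud|G|(\lambda)\le K$. The relative excesses of the Student's $t$, Burr and Fr\'echet distributions over a large fixed threshold are of this form.
\end{remark}

\section{Posterior Contraction of Tail Index}\label{post}
\subsection{Mixtures of Paretos}
We use the model of Li et al.\ (2019) with a Dirichlet process prior. The distribution is $F_G$, where
\begin{equation}\label{prior}
G=w_1\delta_{\alpha_1}+(1-w_1)H_1(\cdot-\alpha_1),\qquad \alpha_1\sim G_\alpha,\quad w_1\sim G_w,\quad H_1\sim\DP(a,H_0),
\end{equation}
the three components are independent, and $a>0$. Thus $\alpha_+(F)=\alpha_1$. We impose a condition on prior mass and a condition on separation.

\medskip\noindent (PM) $G_\alpha$ and $H_0$ have positive continuous densities on $(0,+\infty)$, and $G_w$ has a positive continuous density on $(0,1]$. For some $C$, the density of $H_0$ is at least $u^{-C}$ for all large $u$.

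\medskip\noindent (SP) For some $c,C>0$ and all $s>0$, $G_w((0,s])+H_0((0,s])\le Ce^{-c/s}$.

\medskip
For example, $G_\alpha$ may be gamma, $H_0$ inverse gamma, and $1/w_1-1$ exponential. Condition (SP) is a repulsion from the leading component, in the spirit of Petralia et al.\ (2012).

The prior $\Pi$ need not depend on $n$. We do allow truncation of $G_\alpha$, $G_w$ and $H_0$ to $(0,\overline\alpha_n]$, $[\underline w_n,1]$ and $[\underline u_n,+\infty)$, where $\overline\alpha_n\to+\infty$ and $\underline w_n,\underline u_n\to0$. If $\underline w_n\ge1/\log n$, then (SP) is not needed for $G_w$. This covers the truncations in the consistency theorem of Li et al.\ (2019).

\begin{theorem}\label{main}
(Posterior Contraction of Tail Index) Assume (PM) and (SP), and let $K>1$.\\
(i) For every $S$ and every $\eta>0$,
\[
\sup_{F_0\in\cM_K(S)}E_{F_0}\Pi\Big(|\alpha_+(F)-\alpha_0|>n^{-\omega(S)/2+\eta}\,\Big|\,\bX\Big)\to0 .
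\]
(ii) Moreover,
\[
\sup_{F_0\in\cM_K}E_{F_0}\Pi\Big(|\alpha_+(F)-\alpha_0|>(\log n)^{13}\,n^{-\gamma(\beta(F_0))}\,\Big|\,\bX\Big)\to0 .
\]
\end{theorem}

Given $F_0\in\cM$ with spectrum $S$ and a small $\rho>0$, we have $\mathcal N_\zeta(F_0)\subseteq\cM_K(S^\rho)$ for large $K$ and small $\zeta$. Theorems \ref{lower} and \ref{main} and Proposition \ref{escape}(iii) therefore show that \emph{the local minimax exponent at every $F_0\in\cM$ is $\omega(S(F_0))/2$, and one posterior attains it at all $F_0$}. For a countable spectrum the rate is $n^{-1/2+o(1)}$, however small $\beta$ is, and even if there are infinitely many components.

Draws from \eqref{prior} have atoms throughout the gap of the true mixing measure, so it is not obvious that the true spectrum should determine the rate. The reason is positivity. Our tests have a nonnegative transform that is small on the true spectrum, and mass placed elsewhere by a competing mixture cannot cancel.

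\begin{remark}\label{nosep}
If (SP) is dropped for $H_0$, the proof still gives contraction at the rate $n^{-\omega(S)/4+\eta}$.
\end{remark}

\subsection{Honest and Adaptive Credible Intervals}
Let $\mathcal I_n$ be the closed interval between the posterior quantiles of $\alpha_+(F)$ of orders $\delta_n$ and $1-\delta_n$, where $\delta_n=\exp\{-(\log n)^{7/2}\}$.

\begin{theorem}\label{honest}
Assume (PM) and (SP). For every $K>1$,
\[
\inf_{F_0\in\cM_K}P_{F_0}(\alpha_0\in\mathcal I_n)\to1 .
\]
With probability tending to one, the length of $\mathcal I_n$ is at most twice the radius in Theorem \ref{main}(i), uniformly over $\cM_K(S)$, and at most twice the radius in Theorem \ref{main}(ii), uniformly over $\cM_K$.
\end{theorem}

The credible level is very conservative, but this does not affect the exponent of the length. The class $\cM_K$ contains a continuum of values of $\beta$, and second order terms of arbitrarily small size. In contrast to the second order Pareto classes of Carpentier and Kim (2014), no distributions have to be removed to make these values of $\beta$ distinguishable.

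\subsection{Distributions with an Arbitrary Bulk}
Model \eqref{mix} constrains the whole density. We now modify the prior so that the fast rates require a mixture only beyond an unknown point, while the classical exponent is retained if the tail is not a mixture at all.

Let $\mathcal T$ be a random set that contains $0$, and contains each integer $j\ge1$ independently with probability $\pi_j=\exp(-e^{\sqrt j})$. It is almost surely finite. For each $j\in\mathcal T$, draw $G_j$ independently from \eqref{prior} with $\underline w_n=\underline u_n=1/\log n$. Define $F$ through the hazard rate of $\log X$: at $y\ge0$ it equals the hazard rate of $\log X$ under $F_{G_j}$ at $y-j$, where $j=\max(\mathcal T\cap[0,y])$. In other words, the mixture is restarted at each threshold $e^j$, $j\in\mathcal T$. Call this prior $\widetilde\Pi_n$.

\begin{theorem}\label{robust}
Assume (PM), and let $f_0$ be a density on $[1,+\infty)$. For every $\eta>0$,
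\[
E_{F_0}\widetilde\Pi_n\big(|\alpha_+(F)-\alpha_0|>n^{-\tau+\eta}\,\big|\,\bX\big)\to0
\]
in each of the following cases:\\
(a) for some $x_0\ge1$, the law of $X/x_0$ given $X>x_0$ belongs to $\cM$ and has spectrum $S$, and $\tau=\omega(S)/2$;\\
(b) $f_0(x)=C_0x^{-\alpha_0-1}\{1+O(x^{-\alpha_0\beta})\}$ as $x\to+\infty$ for some $C_0,\beta>0$, and $\tau=\beta/(2\beta+1)$.
\end{theorem}

Case (b) is the setting of the lower bound of Hall and Welsh (1984). The posterior thus has the optimal exponent in both cases, without being told which one holds.

\subsection{Other Heavy Tailed Kernels}
Let $k(x;\bt)$ be a density on $\mathbb R$ with $\bt=(\nu,\xi)$, where $\nu$ is its right tail index and $\xi$ ranges over a compact box $\Xi$. Fix $0<\underline\nu<\overline\nu$ and put $\Theta=[\underline\nu,2\overline\nu]\times\Xi$. We assume the following kernel expansion.

\medskip\noindent (KE) The map $\bt\mapsto k(\cdot;\bt)\in L_1$ is infinitely differentiable near $\Theta$. There are bounded functions $c_l$ on $\Theta$ with $\inf c_0>0$ such that, for every $L$ and uniformly on $\Theta$,
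\[
k(x;\bt)=x^{-\nu-1}\Big\{\sum_{l=0}^{L-1}c_l(\bt)x^{-l}+O(x^{-L})\Big\},\qquad x\to+\infty .
\]

This holds for the two-sided Student's $t$ kernel with $\xi$ the location and scale. It also holds for the half Student's $t$, generalized Pareto, inverse gamma and $F$ kernels with $\xi$ the scale. In each case $x^{\nu+1}k(x;\bt)$ is analytic in $1/x$ near zero, and all parameter derivatives have integrable envelopes.

The model is $f=\int k(\cdot;\bt)\,\ud G(\bt)$ with
\[
G=w_1\,\delta_{\alpha_1}\otimes Q_1+(1-w_1)H_1(\cdot-(\alpha_1,0)),\qquad Q_1\sim\DP(a,Q_0),\quad H_1\sim\DP(a,H_0\otimes Q_0).
\]
Here $Q_0$ is uniform on $\Xi$ and all components are independent. The laws $G_\alpha,G_w,H_0$ satisfy (PM) and (SP), after which $G_\alpha$ is truncated to $[\underline\nu,\overline\nu]$ and $H_0$ to $(0,\overline\nu]$.

\begin{theorem}\label{kernels}
Assume (KE). Let $f_0=\int k(\cdot;\bt)\,\ud G_0(\bt)$, where the $\nu$-marginal of $G_0$ has support $\{\alpha_0\}\cup A$, with $\alpha_0\in(\underline\nu,\overline\nu)$ and $A$ a compact subset of $(\alpha_0,\overline\nu)$. Put
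\[
S=\big\{(\lambda+l)/\alpha_0:\ \lambda\in A\cup\{\alpha_0+1\},\ l=0,1,2,\ldots\big\}.
\]
Then $E_{F_0}\Pi(|\alpha_+(F)-\alpha_0|>n^{-\omega(S)/2+\eta}\mid\bX)\to0$ for every $\eta>0$.
\end{theorem}

For instance, consider a mixture of Student's $t$ kernels with finitely many distinct degrees of freedom and an arbitrary distribution of locations and scales in $\Xi$. Its tail index is learned at the rate $n^{-1/2+o(1)}$.

\section{Discussion}\label{disc}
We have determined the optimal exponent for the tail index at every Pareto mixture with a bounded density and an isolated leading component, and shown that a Dirichlet process posterior attains it. The comparison proposed by Li et al.\ (2019) thus comes out in favor of the mixture posterior, by a power of $n$, on the class where the model is correct. The gain comes from moderately large observations that threshold methods discard.

Some questions remain. We have not optimized the logarithmic factor in Theorem \ref{main}, and we do not know whether the condition on $H_0$ in (SP) can be removed without loss. Theorem \ref{kernels} is an upper bound on a compact parameter space, whereas our lower bounds concern the Pareto kernel. The coverage of credible intervals with a fixed level is also open.

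\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Technical Proofs}
We work with $Y=\log X$. Under $F_G$ its density is $p_G=\int e_\lambda\,\ud G(\lambda)$, where $e_\lambda(y)=\lambda e^{-\lambda y}$ for $y\ge0$. For $F_G\in\cM_K$ we have $\alpha\le K$ and
\begin{equation}\label{env}
w\alpha e^{-\alpha y}\le p_G(y)\le Ke^{-\alpha y},\qquad P_{F_G}(Y>y)\le e^{-\alpha y}.
\end{equation}
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. The sample size is always taken sufficiently large.

\pf{Proposition \ref{escape}}
(i) The principal branch of $\arccos$ maps $\{\re u>0\}\setminus[1,+\infty)$ onto the strip of points with real part in $(0,\pi/2)$. Hence $\frac2\pi\re\arccos\frac{2z-1}{1+2\beta}$ is a bounded harmonic function with boundary values $1$ on the line and $0$ on the half-line. Its value at $z=1$ is the escape probability. The inequality follows from $\arccos s>\pi(1-s)/2$ for $s\in(0,1)$.

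(ii) Planar Brownian motion almost surely avoids a set of zero capacity.

(iii) The path up to its first visit to the line is compact. If it avoids the closed set $S$, then it avoids $S^\rho$ for all small $\rho$. \done

\pf{Theorem \ref{lower}}
Write $\alpha=\alpha_0$, $\omega=\omega(S)$ and $U=2\re Z-1$. Optional stopping for a nonnegative martingale gives $\mathbb EU\le1$. Since $U>1$ on $\{Z\in S\}$ and $U=0$ otherwise,
\[
\ell(\kappa)\le(1-\kappa)\,\mathbb E(U-1)_+\le(1-\kappa)\omega<\omega .
\]
If $S$ contains a half-line, the path can travel through the upper half-plane and first meet $S$ arbitrarily far out. Thus $U$ is unbounded and $\ell(\kappa)>0$ for $\kappa<1$.

We treat (i) as the case $\kappa=1$, with $\ell(1)=0$ and $t=0$. In case (ii), define $t$ by $ne^{-\alpha t}=8\lceil n^\kappa\rceil/w_0$. In both cases $\alpha t=(1-\kappa)\log n+O(1)$. Let $0<d\le n^{-(\omega-\ell(\kappa))/2}$ and $\alpha'=\alpha-d$. Let $\mathcal C$ and $\mathcal C'$ be the sets of densities of $Y$ given by \eqref{nbhd} with leading atom at $\alpha$ and at $\alpha'$, respectively. Both are convex. Put $\|q\|^2=\int_t^\infty q(y)^2e^{\alpha y}\,\ud y$ and $\epsilon=c_1n^{-1/2}$.

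\medskip\noindent{\bf Step 1}: Reduction to a distance between $\mathcal C$ and $\mathcal C'$.

Suppose that $\|p-p'\|<\epsilon$ for some $p\in\mathcal C$ and $p'\in\mathcal C'$. We have $p(y)\ge w_0\alpha e^{-\alpha y}/2$, and $|\int_t^\infty(p-p')|\le\epsilon/\sqrt\alpha$ by the Cauchy--Schwarz inequality. Hence the two laws of $\max(Y,t)$ have $\chi^2$ divergence at most $C\epsilon^2$. Fix $c_1$ so small that their $n$-fold products are within $1/4$ in total variation.

In case (ii), the expected number of observations with $Y_i>t$ is at least $4\lceil n^\kappa\rceil$ under both laws. So, with probability tending to one, censoring at $t$ does not change the estimator. In either case, Le Cam's two-point argument shows that the error is at least $d/2$ with probability at least $3/8-o(1)$ under one of the two laws.

It therefore suffices to prove the following claim, with $c$ independent of $d$ and $n$:
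\begin{equation}\label{claim}
\inf_{p\in\mathcal C,\,p'\in\mathcal C'}\|p-p'\|\ge\epsilon\quad\Longrightarrow\quad d\ge cn^{-(\omega-\ell(\kappa))/2}.
\end{equation}

\noindent{\bf Step 2}: A separating function.

Assume the left side of \eqref{claim}. Projecting the origin onto the closure of $\mathcal C'-\mathcal C$ gives a real function $\psi$ with $\int_t^\infty\psi^2e^{-\alpha y}\,\ud y=1$ and $\int_t^\infty\psi(p'-p)\ge\epsilon$ for all $p\in\mathcal C$, $p'\in\mathcal C'$. For $\re z>\alpha/2$ put
\[
\Psi(z)=z\int_t^\infty\psi(y)e^{-zy}\,\ud y=z\,\phi(z)\,e^{-t(z-\alpha/2)},\qquad \Delta=\Psi(\alpha')-\Psi(\alpha).
\]
Here $\phi(z)$ is the Laplace transform at $z-\alpha/2$ of a function of unit $L_2$ norm. Thus $|\phi(z)|\le(2\re z-\alpha)^{-1/2}$, and $\phi$ belongs to the Hardy space $H^2$ of the half-plane. In particular $|\phi|^2\le v$, where $v$ is the Poisson integral of the boundary values of $|\phi|^2$. Plancherel's theorem gives $v(\alpha)\le4/\alpha$.

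Taking $m=0$ in both sets gives $w_0\Delta\ge\epsilon$. For $\lambda\in\Lambda$, taking $m=(\zeta/\lambda)\delta_\lambda$ in one set and $m=0$ in the other gives
\[
w_0\Delta+\frac\zeta\lambda\{\Psi(\lambda)-\Psi(\alpha')\}\ge0,\qquad w_0\Delta-\frac\zeta\lambda\{\Psi(\lambda)-\Psi(\alpha)\}\ge0 .
\]
Since $\Psi(\alpha)<\Psi(\alpha')$, it follows that
\begin{equation}\label{osc}
\Delta\ge\epsilon,\qquad |\Psi(\lambda)-\Psi(\alpha')|\le\lambda\Delta/\zeta\quad\text{for }\lambda\in\Lambda .
\end{equation}
In case (ii), a sufficiently large fixed $\lambda\in\Lambda$ has $|\Psi(\lambda)|\le C/n\le\Delta$. Then \eqref{osc} also gives $|\Psi(\alpha')|\le C\Delta$.

\medskip\noindent{\bf Step 3}: The two-constants argument.

Consider the holomorphic function
\[
W(z)=\frac{\Psi(z)-e^{-t(z-\alpha')}\Psi(\alpha')}{z-\alpha'}=e^{-t(z-\alpha/2)}\,\frac{z\phi(z)-\alpha'\phi(\alpha')}{z-\alpha'} .
\]
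By Step 2 and $td\to0$, we have $|W|\le C\Delta$ on $\Lambda$ and $|W(\alpha)|\ge\Delta/(2d)$. The last fraction in the display is bounded by $C(1+|\phi(z)|)$. This is immediate for $|z-\alpha|\ge\alpha/4$, and follows from the maximum principle inside that disc. Hence, for a suitable constant $C_1$, the subharmonic function $u=\log|W|-v-C_1$ satisfies
\[
u(z)\le-t(\re z-\alpha/2)\le0\ \text{ for }\re z>\alpha/2,\qquad u\le-L\ \text{ on }\Lambda,
\]
where $L=\log(1/\Delta)$. Run a Brownian motion from $\alpha$ until it meets $\Lambda$ or the line $\re z=\alpha/2$. Its endpoint has the law of $\alpha Z$. Since $u$ is bounded above, the submartingale inequality and Fatou's lemma give
\[
u(\alpha)\le-\mathbb E\big[\max(L,\alpha tU/2);\,Z\in S\big].
\]
On the other hand, $u(\alpha)\ge\log(1/d)-L-C$. Therefore
\[
\log(1/d)\le C+\omega L-\mathbb E\big[(\alpha tU/2-L)_+;\,Z\in S\big].
\]
The right side is nondecreasing in $L$, and $L\le\frac12\log n+C$ by \eqref{osc}. Using $\mathbb EU\le1$, we obtain $\log(1/d)\le C+\frac12\{\omega-\ell(\kappa)\}\log n$. This proves \eqref{claim}. \done

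\bigskip
All upper bounds use the following functions.

\begin{lemma}\label{filter}
For every $S$, every $\eta>0$ and all large $n$, there is a function $B$, holomorphic near $\{\re z\ge1/2\}$, such that\\
(a) $|B|\le1$ on this half-plane, and $B\ge0$ on $[1/2,+\infty)$;\\
(b) $B\le n^{-1/2}$ on $S$, and $B\ge B(1)>0$ on $[1/2,1]$;\\
(c) $r_n:=n^{-1/2}/B(1)\le n^{-\omega(S)/2+\eta}$.\\
For $S=[1+\beta,+\infty)$ with $\beta\in(0,+\infty]$, and for every $n$, (a) and (b) hold with $r_n\le4n^{-\gamma(\beta)}$ for
\begin{equation}\label{cosh}
B(z)=n^{-1/2}\cosh^2\Big(\frac{\log n}{2\pi}\arccos\frac{2z-1}{1+2\beta}\Big).
\end{equation}
\end{lemma}

\pf{Lemma \ref{filter}}
In \eqref{cosh}, the values of $\arccos$ on the two sides of $S$ are purely imaginary and opposite. Since $\cosh$ is even, $B$ is holomorphic across $S$, and $0\le B\le n^{-1/2}$ there. The real part of the $\arccos$ lies in $[0,\pi/2]$, which gives $|B|\le1$. On $[1/2,1+\beta)$ the function $B$ is positive and nonincreasing. Finally, $\cosh s\ge e^s/2$ gives $B(1)\ge n^{\gamma(\beta)-1/2}/4$.

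For general $S$, fix a small $\rho>0$ and let $A=S^\rho\cap[1,2/\rho]$. This is a finite union of nondegenerate compact intervals in $(1,+\infty)$. The Green function of the half-plane with real pole $s$ is $g(z,s)=\log|(z+s-1)/(z-s)|$. The probability of hitting $A$ before the line, starting from $z$, equals $\int g(z,s)\,\ud\sigma(s)$ for a finite measure $\sigma$ on $A$, the equilibrium measure (Port and Stone, 1978, Chapter 6). This potential equals $1$ on $A$, because all points of an interval are regular. At $z=1$ it is at most $1-\omega(S^\rho)$.

For $T>0$, the kernel $\min(g,T)$ is continuous on $A\times A$. By Dini's theorem its potential tends to $1$ uniformly on $A$ as $T\to\infty$. Fix a large $T$ and approximate $\sigma$ weakly by a measure $q^{-1}\sum_j\delta_{s_j}$, with $q\in\mathbb N$ and finitely many $s_j\in A$. We can then ensure that
\[
\frac1q\sum_jg(x,s_j)\ge1-\rho\ \text{ for }x\in A,\qquad \frac1q\sum_jg(1,s_j)\le1-\omega(S^\rho)+\rho .
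\]
Define
\[
B(z)=n^{-\rho(z-1/2)}\prod_j\Big(\frac{z-s_j}{z+s_j-1}\Big)^{2l},\qquad l=\Big\lceil\frac{\log n}{4q(1-\rho)}\Big\rceil .
\]
Property (a) is clear, and every factor decreases on $[1/2,1]$. The product is at most $n^{-1/2}$ on $A$, and the first factor is at most $n^{-1/2}$ on $[2/\rho,+\infty)$. This gives (b). Also
\[
-\log B(1)\le\Big\{\frac\rho2+\frac{1-\omega(S^\rho)+\rho}{2(1-\rho)}\Big\}\log n+O(1).
\]
By Proposition \ref{escape}(iii), (c) follows when $\rho$ is small enough. \done

\begin{lemma}\label{invert}
Let $\alpha_*>0$ and $t\ge0$. Let $V$ be holomorphic near $\{\re z\ge\alpha_*/2\}$ and real on the real axis, with $|V(z)|\le2e^{-t\re z}|z|^{-4}$ on this half-plane. Then there are real functions $\psi_0,\psi_1,\psi_2$ that vanish on $(-\infty,t]$ and satisfy
\[
|\psi_j(y)|\le Ce^{\alpha_*y/2},\qquad\int\psi_j^2e^{-\alpha_*y}\,\ud y\le C,\qquad\int\psi_je^{-\lambda y}\,\ud y=(\lambda-\alpha_*)^jV(\lambda)
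\]
for all $\lambda>\alpha_*/2$. The constant $C$ depends only on $\alpha_*$ and is locally bounded in $\alpha_*$.
\end{lemma}

\pf{Lemma \ref{invert}}
Put $\psi_j(y)=(2\pi i)^{-1}\int_{\re z=\alpha_*/2}(z-\alpha_*)^jV(z)e^{zy}\,\ud z$, and note that $|(z-\alpha_*)^jV(z)|\le Ce^{-t\re z}|z|^{-2}$. This gives the first bound, and the second follows from Plancherel's theorem. For $y\le t$, moving the contour to the right shows that $\psi_j(y)=0$. The last identity follows from Fubini's theorem and Cauchy's formula. \done

\pf{Theorem \ref{exact}}
Choose $F_0\in\cM$ with spectrum $[1+\beta,+\infty)$. Then $\mathcal N_\zeta(F_0)\subseteq\mathcal G$ for large $K$, and the lower bound follows from Theorem \ref{lower}(i) and Proposition \ref{escape}(i).

For the upper bound, let $F\in\mathcal G$ have the form \eqref{form}. Let $\hat P$ be the empirical law of the first half of the sample, put $s=\sqrt{\log n}$, and define
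\[
\alpha_*=\log\frac{\hat P(Y>s)}{\hat P(Y>s+1)}-\frac1{\log n}.
\]
The logarithm is the estimator of Carpentier and Kim (2015). Its population value is $\alpha+O(e^{-s/K})$, and its sampling error is $O_P(n^{-1/2}e^{Ks/2})$. Both errors are of smaller order than $1/\log n$. Hence $0\le\alpha-\alpha_*\le2/\log n$ with probability tending to one, uniformly over $\mathcal G$. We condition on the first half of the sample and assume this event, on which $\operatorname{supp}(M)\subseteq[\alpha_*(1+\beta),+\infty)$.

Apply Lemma \ref{invert} to $V(z)=B(z/\alpha_*)z^{-4}$, with $B$ from \eqref{cosh} and $t=0$. Let $\overline\psi_j$ be the mean of $\psi_j(Y_i)$ over the second half of the sample. By \eqref{env}, $E_F\psi_j^2\le C$. By Lemma \ref{filter}(b), the contribution of $M$ to $E_F\psi_j$ is $O(n^{-1/2})$. Thus
\[
\overline\psi_j=w\alpha(\alpha-\alpha_*)^jV(\alpha)+O_P(n^{-1/2}),\qquad j=0,1 .
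\]
The derivative of $\log B$ is $O(\log n)$ on a real neighborhood of $1$, so $V(\alpha)\ge cn^{\gamma(\beta)-1/2}$. It follows that $\hat\alpha=\alpha_*+\overline\psi_1/\overline\psi_0$ satisfies $\hat\alpha-\alpha=O_P(n^{-\gamma(\beta)})$ uniformly. \done

\bigskip
The posterior results follow the scheme of Schwartz (1965). For a set $\mathcal A$ of distributions, write $\cL(\mathcal A)=\int_{\mathcal A}\prod_{i=1}^n(f/f_0)(X_i)\,\Pi(\ud f)$. Let $\cL$ be the same integral over all distributions, so that $\Pi(\mathcal A\mid\bX)=\cL(\mathcal A)/\cL$. By Fubini's theorem, for any test $\Phi$,
\begin{equation}\label{num}
E_{F_0}\cL(\mathcal A)\le\Pi(\mathcal A),\qquad E_{F_0}\{\cL(\mathcal A)(1-\Phi)\}\le\sup_{F\in\mathcal A}E_F(1-\Phi).
\end{equation}
If $\|f-f_0\|_1\le n^{-2}$ on $\mathcal A$, the $n$-fold product densities differ by at most $1/n$ in $L_1$. Then $E_{F_0}|\cL(\mathcal A)-\Pi(\mathcal A)|\le\Pi(\mathcal A)/n$, so
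\begin{equation}\label{den}
P_{F_0}\{\cL(\mathcal A)<\Pi(\mathcal A)/2\}\le2/n .
\end{equation}

\begin{lemma}\label{mass}
Assume (PM). Uniformly over $F_0\in\cM_K$, each of the two sets
\[
\mathcal A_\pm=\{F:\|f-f_0\|_1\le n^{-2},\ \pm(\alpha_1-\alpha_0)\ge0\}
\]
has prior probability at least $\exp\{-C(\log n)^3\}$.
\end{lemma}

\pf{Lemma \ref{mass}}
We use moment matching, as in Ghosal and van der Vaart (2001). Write the true mixing measure as $w_0\delta_{\alpha_0}+(1-w_0)H^*$, taking $H^*=\delta_{\alpha_0+1}$ if $w_0=1$. Moving all mass above $n^3$ to $n^3$ changes the density by at most $2Kn^{-3}$ in $L_1$. Split $[\alpha_0+1/K,n^3]$ into $O(\log n)$ intervals, each contained in some $[b,3b/2]$.

The map $\lambda\mapsto e_\lambda\in L_1$ is holomorphic for $\re\lambda>0$, with norm $|\lambda|/\re\lambda$. This norm is at most $7$ on $|\lambda-b|\le3b/4$. So the Taylor polynomial of degree $D$ at $b$ has error at most $C(2/3)^D$ on $[b,3b/2]$, which is $O(n^{-3})$ for a suitable $D=O(\log n)$. By Carath\'eodory's theorem, on each interval we can replace $H^*$ by a measure with at most $D+1$ atoms and the same moments of orders $0,\ldots,D$. The total $L_1$ error is $O(n^{-3})$.

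Shift these atoms by $-\alpha_0$ and group them into the cells of a grid of mesh $n^{-3}$ starting at $1/K$. This gives disjoint intervals $I_1,\ldots,I_N\subseteq[1/K,2n^3]$ with $N=O((\log n)^2)$, and weights $q_i$ summing to one. Let $I_0$ be the complement of their union, and put $q_0=0$. Since $\|e_\lambda-e_{\lambda'}\|_1\le|\log(\lambda/\lambda')|$, we have $\|f-f_0\|_1\le CNn^{-3}\le n^{-2}$ whenever
\[
0\le\pm(\alpha_1-\alpha_0)\le n^{-3},\qquad0\le w_0-w_1\le n^{-3},\qquad\sum_{i=0}^N|H_1(I_i)-q_i|\le2(N+1)n^{-3}.
\]
The first two events have probability at least $cn^{-3}$ each. For the third, write $H_1(I_i)=\Gamma_i/\sum_j\Gamma_j$, with independent gamma variables of shapes $aH_0(I_i)\in[n^{-C},a]$. It suffices that $\Gamma_i\in[q_i+n^{-3}/2,\,q_i+n^{-3}]$ for every $i$. The density of $\Gamma_i$ is at least $n^{-C}$ on this interval, so the probability is at least $n^{-C(N+1)}$. For large $n$, the permitted truncations do not affect these bounds. \done

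\bigskip
For $R\ge1$, let $\mathcal F_n(R)$ be the set of all $F_G$ with $G=w\delta_\alpha+M$, where $M$ is a nonnegative measure on $(\alpha,+\infty)$ and
\[
w\ge1/R,\qquad M((\alpha,\alpha+1/R))\le n^{-1/2}.
\]
No other restriction is placed on $\alpha>0$ or on the support of $M$.

\begin{lemma}\label{tests}
Let $F_0\in\cM_K(S)$, let $B$ satisfy (a) and (b) of Lemma \ref{filter}, and put $r_n=n^{-1/2}/B(1)$. There are constants $c,C$, depending only on $K$, with the following property. If $n\ge C$ and $1\le R\le\min(n^{1/10},c/r_n)$, then some test $\Phi$ satisfies
\[
E_{F_0}\Phi\le8e^{-R},\qquad\sup\big\{E_F(1-\Phi):F\in\mathcal F_n(R),\ |\alpha_+(F)-\alpha_0|>CR^3r_n\big\}\le e^{-R}.
\]
\end{lemma}

\pf{Lemma \ref{tests}}
Let $\psi_j$ be given by Lemma \ref{invert} with $\alpha_*=\alpha_0$, $t=0$ and $V(z)=B(z/\alpha_0)z^{-4}$. Put $y_n=\alpha_0^{-1}\log n$ and
\[
g_j=\psi_j(Y)I(Y\le y_n)\quad(j=0,1,2),\qquad g_3=\sqrt n\,I(Y>y_n).
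\]
By Lemma \ref{invert} and \eqref{env}, $|g_j|\le C\sqrt n$ and $E_{F_0}g_j^2\le C$ for $j=0,\ldots,3$.

\medskip\noindent{\bf Step 1}: Construction of the test.

Let $h=\|\sqrt f-\sqrt{f_0}\|_2$. The identity $f-f_0=2\sqrt{f_0}(\sqrt f-\sqrt{f_0})+(\sqrt f-\sqrt{f_0})^2$ gives
\[
|E_Fg_j-E_{F_0}g_j|\le C(h+\sqrt n\,h^2).
\]
For a large constant $C_2$, we therefore have $h^2\ge2R/n$ on each of the eight convex sets $\{F:\pm(E_Fg_j-E_{F_0}g_j)\ge C_2Rn^{-1/2}\}$. By the theorem of Le Cam and Birg\'e, a distribution can be tested against a convex set at Hellinger distance at least $h$ with both error probabilities at most $e^{-nh^2/2}$ (Ghosal and van der Vaart, 2017, Appendix D). Let $\Phi$ be the maximum of the eight tests. It remains to show that $|\alpha-\alpha_0|\le CR^3r_n$ for every $F=F_G\in\mathcal F_n(R)$, with index $\alpha$, that satisfies
\begin{equation}\label{close}
|E_Fg_j-E_{F_0}g_j|\le C_2Rn^{-1/2},\qquad j=0,\ldots,3 .
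\end{equation}

\noindent{\bf Step 2}: Removal of the truncation.

The case $j=3$ gives $R^{-1}n^{-\alpha/\alpha_0}\le P_F(Y>y_n)\le CR/n$. Since $R\le n^{1/10}$, this implies $\alpha\ge3\alpha_0/4$. Consequently,
\[
E_F\big[e^{\alpha_0Y/2};\,Y>y_n\big]=\sqrt n\int\frac{\lambda e^{-\lambda y_n}}{\lambda-\alpha_0/2}\,\ud G(\lambda)\le3\sqrt n\,P_F(Y>y_n)\le CRn^{-1/2}.
\]
The same bound holds under $F_0$. Together with \eqref{close}, this yields
\begin{equation}\label{close2}
|E_F\psi_j-E_{F_0}\psi_j|\le CRn^{-1/2},\qquad j=0,1,2 .
\end{equation}

\noindent{\bf Step 3}: Three moments of a positive measure.

Define the nonnegative measure $\ud\mu(\lambda)=\lambda V(\lambda)\,\ud G(\lambda)/B(1)$ on $[\alpha,+\infty)$, and let
\[
m_j=\int(\lambda-\alpha_0)^j\,\ud\mu(\lambda)=E_F\psi_j/B(1).
\]
Since $B\le n^{-1/2}$ on the true spectrum, $E_{F_0}\psi_j/B(1)=w_0\alpha_0^{-3}I(j=0)+O(r_n)$. Put $\epsilon=CRr_n$, which is small by assumption. From \eqref{close2}, the definition of $\mathcal F_n(R)$, and Lemma \ref{filter}(a) and (b), we get
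\begin{equation}\label{moments}
\begin{gathered}
m_0\ge c,\qquad|m_1|\le\epsilon,\qquad m_2\le\epsilon,\qquad\mu((\alpha,\alpha+1/R))\le\epsilon,\\
\mu(\{\alpha\})\ge c/R\quad\text{if }\alpha\le\alpha_0 .
\end{gathered}
\end{equation}

\noindent{\bf Step 4}: The bounds \eqref{moments} imply $|\alpha-\alpha_0|\le CR^2\epsilon$.

If $\alpha\ge\alpha_0$, then $(\alpha-\alpha_0)m_0\le m_1\le\epsilon$. Otherwise let $d=\alpha_0-\alpha>0$. Positivity gives
\begin{equation}\label{square}
d^2\mu(\{\alpha\})\le m_2\le\epsilon .
\end{equation}
If $d>1/(2R)$, it follows that $d\,\mu(\{\alpha\})\le2R\epsilon$. If $d\le1/(2R)$, then $\lambda-\alpha_0\ge1/(2R)$ for all $\lambda\ge\alpha+1/R$, and therefore
\[
d\,\mu(\{\alpha\})=-m_1+\int_{(\alpha,\infty)}(\lambda-\alpha_0)\,\ud\mu(\lambda)\le\epsilon+\epsilon/R+2Rm_2\le4R\epsilon .
\]
In both cases $d\le CR^2\epsilon\le CR^3r_n$. \done

\pf{Theorems \ref{main} and \ref{honest}}
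Take $R=(\log n)^4$. Since the mean of $H_1$ is $H_0$, Markov's inequality and (SP) give
\begin{equation}\label{sieve}
\Pi(\mathcal F_n(R)^c)\le\Pi(w_1<1/R)+\sqrt n\,H_0((0,1/R))\le C\sqrt n\,e^{-cR}.
\end{equation}
For Theorem \ref{main}(i), take $B$ from Lemma \ref{filter} with $\eta/2$ in place of $\eta$. For (ii), take \eqref{cosh} with $\beta=\beta(F_0)\ge K^{-2}$. In both cases $Rr_n\to0$ uniformly, so Lemma \ref{tests} applies.

Let $\mathcal D=\{F:|\alpha_+(F)-\alpha_0|>CR^3r_n\}$. By \eqref{num}, \eqref{sieve} and Lemma \ref{tests}, we have $E_{F_0}\{\cL(\mathcal D)(1-\Phi)\}\le e^{-cR}$ and $E_{F_0}\Phi\le8e^{-R}$. By \eqref{den} and Lemma \ref{mass},
\[
\cL\ge\cL(\mathcal A_\pm)\ge\exp\{-C(\log n)^3\}
\]
with probability at least $1-4/n$. Hence, with probability tending to one uniformly,
\begin{equation}\label{fast}
\Pi(\mathcal D\mid\bX)\le\exp\{-c(\log n)^4\}.
\end{equation}
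Since $R^3=(\log n)^{12}$, this proves Theorem \ref{main}.

The right side of \eqref{fast} is eventually smaller than $\delta_n$, which gives the length bounds in Theorem \ref{honest}. By \eqref{num}, $\cL\le n$ with probability at least $1-1/n$. So, with probability at least $1-5/n$, both $\{\alpha_1\le\alpha_0\}$ and $\{\alpha_1\ge\alpha_0\}$ have posterior probability at least $n^{-1}\exp\{-C(\log n)^3\}>\delta_n$. On this event $\alpha_0\in\mathcal I_n$.

For Remark \ref{nosep}, omit the condition on $M((\alpha,\alpha+1/R))$ from $\mathcal F_n(R)$ and stop Step 4 at \eqref{square}, which gives $d\le CR\sqrt{r_n}$. \done

\pf{Theorem \ref{robust}}
Fix a small $\delta>0$. Let $J=\lceil\delta\log n\rceil$ in case (a), and $J=\lceil(1+\delta)\log n/\{\alpha_0(1+2\beta)\}\rceil$ in case (b). We condition on the censored sample $\min(Y_i,J)$, $i\le n$. With probability tending to one, the number $N$ of observations with $Y_i>J$ is within constant factors of $ne^{-\alpha_0J}$, which is a positive power of $n$. The $N$ relative excesses $X_i/e^J$ are conditionally i.i.d.

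Passing to relative excesses over $e^s$ multiplies the mixing measure of a Pareto mixture by $e^{-\lambda s}$ and renormalizes it. This preserves the support, does not lower the leading weight, and does not raise the mean of $\lambda$. So in case (a) the excess law $F_*$ lies in a fixed class $\cM_K(S)$.

In case (b), the excess law has squared Hellinger distance $O(e^{-2\alpha_0\beta J})=O(n^{-\delta}/N)$ from the Pareto law $F_*$ with index $\alpha_0$. At a cost $o(1)$ in total variation, we may assume that the excesses are drawn from $F_*\in\cM_K(S)$, with $S=\emptyset$.

The likelihood factorizes into that of the censored sample and that of the excesses. The posterior is therefore obtained by updating $\Pi^*$, the posterior given the censored sample, with the $N$ excesses. The censored likelihood involves only the hazard rate on $[0,J)$. Hence under $\Pi^*$ the set $\mathcal T\cap[J,+\infty)$ and its mixing measures keep their prior law. We apply \eqref{num} and \eqref{den} to the excess laws, with $\Pi^*,F_*,N$ in place of $\Pi,F_0,n$.

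The event $\{\max\mathcal T=J\}$ has $\Pi^*$-probability at least $\pi_J/2$, and on it the excess law is a fresh draw from \eqref{prior}. By Lemma \ref{mass}, with probability tending to one,
\begin{equation}\label{den2}
\cL\ge\pi_J\exp\{-C(\log n)^3\}=\exp(-n^{o(1)}).
\end{equation}
Next,
\[
\Pi^*(\max\mathcal T>J)\le2\pi_{J+1}\le2\pi_J\exp\{-e^{\sqrt J}/(3\sqrt J)\}.
\]
Since $e^{\sqrt J}$ exceeds every power of $\log n$, \eqref{num} and \eqref{den2} show that the posterior probability of $\{\max\mathcal T>J\}$ tends to zero.

On $\{\max\mathcal T\le J\}$, the excess law is a Pareto mixture with the same tail index as $F$. Its leading weight and its gap are both at least $1/\log n$, so it lies in $\mathcal F_N(R)$ for $R=N^\delta$. Lemma \ref{tests} applies when $\delta$ is small, and its error bounds are negligible compared with \eqref{den2}. Thus the posterior concentrates on $|\alpha_+(F)-\alpha_0|\le CN^{3\delta}r_N$, where we can take $r_N\le N^{-\omega(S)/2+\delta}$.

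In case (a), $N$ is of order $n^{1-\alpha_0\delta}$. In case (b), $\omega(S)=1$ and $N$ is of order $n^{(2\beta-\delta)/(1+2\beta)}$. Both conclusions follow by taking $\delta$ small enough. \done

\pf{Theorem \ref{kernels}}
Fix a small $\delta>0$ and let $R=n^\delta$. Constants may depend on $\delta$ and $F_0$. Define $\mathcal F_n(R)$ through the $\nu$-marginal of $G$, so that \eqref{sieve} still holds.

\medskip\noindent{\bf Step 1}: Prior mass.

Fix an integer $D$ and divide $\Theta$ into boxes with sides of order $n^{-3/D}$. By (KE), on each box the Taylor polynomial of degree $D-1$ approximates $k(\cdot;\bt)$ within $O(n^{-3})$ in $L_1$. Match moments on each box, separately for the restrictions of $G_0$ to $\{\alpha_0\}\times\Xi$ and $A\times\Xi$, keeping the atoms in these sets. This leaves $N=O(n^{3\dim(\Theta)/D})$ atoms. Apply the last paragraph of the proof of Lemma \ref{mass} to both $Q_1$ and $H_1$, using that the kernel is Lipschitz in $\bt$ in $L_1$. For large $D$ we obtain
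\[
\Pi(\|f-f_0\|_1\le n^{-2})\ge\exp(-CN\log n)\ge\exp(-n^{\delta/2}).
\]

\noindent{\bf Step 2}: Tests.

Let $\Lambda'=\alpha_0S\cup\bigcup_{l\ge1}[\alpha_0+l-\delta,\alpha_0+l+\delta]$, so that $\Lambda'+1\subseteq\Lambda'$. Take $B$ and $r_n$ from Lemma \ref{filter} for the set $\Lambda'/\alpha_0$ with $\eta=\delta$. Define
\[
V(z)=\sum_{l\ge0}n^{-\delta(2z+l)}\,\frac{B((z+l)/\alpha_0)}{(z+l)^4},\qquad v_n=\alpha_0^{-4}n^{-2\delta\alpha_0}B(1),\qquad r_n'=n^{-1/2}/v_n .
\]
For real $\lambda\ge\alpha_0/2$, the definition gives
\begin{equation}\label{shift}
0\le V(\lambda+1)\le n^{-\delta}V(\lambda),\qquad V\le Cn^{-1/2}\text{ on }\Lambda',\qquad V\ge v_n\text{ on }[\alpha_0/2,\alpha_0].
\end{equation}
Lemma \ref{invert} applies with $\alpha_*=\alpha_0$ and $t=2\delta\log n$. We take $Y=\log\max(X,1)$. The statistics $\psi_j(Y)$ vanish for $X\le n^{2\delta}$, and beyond this point $k(x;\bt)$ lies between constant multiples of $x^{-\nu-1}$. Steps 1 and 2 in the proof of Lemma \ref{tests} therefore remain valid, with different constants. It suffices to consider $F\in\mathcal F_n(R)$ that have index $\alpha\ge3\alpha_0/4$ and satisfy \eqref{close2}.

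Take $L\ge1/(4\delta)$ in (KE). For $\nu\ge3\alpha_0/4$,
\[
\int_1^\infty\psi_j(\log x)k(x;\bt)\,\ud x=\sum_{l=0}^{L-1}c_l(\bt)(\nu+l-\alpha_0)^jV(\nu+l)+O(n^{-1/2}).
\]
By \eqref{shift}, the terms with $l\ge1$ are $O(n^{-1/2})$ when $|\nu-\alpha_0|\le\delta$, and $O(n^{-\delta}(\nu-\alpha_0)^2V(\nu))$ otherwise. Let $\mu$ be the $\nu$-marginal of the nonnegative measure $c_0(\bt)V(\nu)\,\ud G(\bt)/v_n$, and let $m_j$ be its moments about $\alpha_0$. Then
\[
E_F\psi_j/v_n=m_j+O(n^{-\delta}m_2+r_n').
\]
Under $F_0$, every exponent $\nu+l$ other than $\alpha_0$ lies in $\Lambda'$. So $E_{F_0}\psi_j/v_n=O(r_n')$ for $j=1,2$, while $E_{F_0}\psi_0/v_n\ge c-O(r_n')$. For small $\delta$ we have $Rr_n'\to0$. Using \eqref{close2} first for $j=2$ and then for $j=0,1$, together with \eqref{shift}, we obtain \eqref{moments} with $\epsilon=CRr_n'$. Step 4 in the proof of Lemma \ref{tests} now gives
\[
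|\alpha-\alpha_0|\le CR^3r_n'\le Cn^{-\omega(\Lambda'/\alpha_0)/2+(4+2\alpha_0)\delta}.
\]

The test errors and the bound \eqref{sieve} are at most $\exp(-cn^\delta)$, which is negligible compared with the prior mass in Step 1. By \eqref{num} and \eqref{den}, the posterior concentrates within the last radius. Proposition \ref{escape}(iii) gives $\omega(\Lambda'/\alpha_0)\to\omega(S)$ as $\delta\to0$, and the theorem follows. \done

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9, 2751--2792.
\item Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Carpentier, A. and Kim, A. K. H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. \emph{Electron. J. Stat.} 8, 2066--2110.
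\item Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
\item de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.} 395, 336--354.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\item Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \emph{Ann. Statist.} 26, 434--448.
\item Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.} 27, 760--781.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.
\item Ghosal, S. and van der Vaart, A. W. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
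\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.
\item Li, C., Lin, L. and Dunson, D. B. (2019). On posterior consistency of tail index for Bayesian kernel mixture models. \emph{Bernoulli} 25, 1999--2028. arXiv:1511.02775.
\item Palacios Ram\'irez, V., de Carvalho, M. and Guti\'errez Inostroza, L. (2022). Heavy-tailed NGG mixture models. arXiv:2211.00867.
\item Petralia, F., Rao, V. and Dunson, D. B. (2012). Repulsive mixtures. \emph{Advances in Neural Information Processing Systems} 25.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Port, S. C. and Stone, C. J. (1978). \emph{Brownian Motion and Classical Potential Theory}. Academic Press.
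\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\item Tokdar, S. T., Jiang, S. and Cunningham, E. L. (2024). Heavy-tailed density estimation. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2211.09223.
\item Tressou, J. (2008). Bayesian nonparametrics for heavy tailed distribution. Application to food risk assessment. \emph{Bayesian Anal.} 3, 367--391.
\item Wagman, M. L. (2024). Lanczos, the transfer matrix, and the signal-to-noise problem. arXiv:2406.20009.
\item Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{list}

\end{document}
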